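# A SHORT PROOF OF STRONG CONVERGENCE OF THE GENERALIZED VISCOSITY METHOD IN HILBERT SPACE UNDER DEMICLOSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Abass's strong convergence theorem for a three-step viscosity method in a real Hilbert space. The method approximates a common fixed point, assumed to exist, of countably many demimetric mappings $S_i$ and a directed operator $U$. The viscosity parameters tend to zero and have divergent sum, and each weight and the relaxation parameters stay away from zero. As in the original proof, $I-S_i$ and $I-U$ are demiclosed at the origin and the weights sum to one. Examples show that these last requirements, which the printed statement does not fully record, cannot be dropped. Our proof uses one estimate and one weakly convergent subsequence. It needs no preliminary bound on the iterates, no division into cases and no lemma on real sequences.

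**MSC 2020.** 47H09, 47J25.

**Key words.** Viscosity approximation; demimetric mapping; directed operator; demiclosedness; common fixed point.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(S)$ is the fixed point set of a mapping $S$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

**Definition 1.1.** A mapping $S:C\to H$ with $F(S)\ne\emptyset$ is called:

(i) *$k$-demimetric*, where $k<1$, if
$$2\langle x-p,x-Sx\rangle\ge(1-k)\|x-Sx\|^2\qquad\forall\,x\in C,\ p\in F(S);\tag{1}$$

(ii) *directed* if $\langle Sx-p,Sx-x\rangle\le0$ for all such $x,p$, which is (1) with $k=-1$;

(iii) *quasi-pseudocontractive* if $\|Sx-p\|^2\le\|x-p\|^2+\|x-Sx\|^2$, or equivalently $\langle x-p,x-Sx\rangle\ge0$, for all such $x,p$.

**Definition 1.2.** We say that $I-S$ is *demiclosed at $0$* if $u_n\rightharpoonup p$ and $u_n-Su_n\to0$ imply $Sp=p$.

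Moudafi's viscosity method [13] uses a contraction $g$ to select one fixed point of a nonexpansive mapping. Marino, Scardamaglia and Zaccone [11] studied an explicit midpoint version for quasi-nonexpansive mappings. Halpern-type methods for demimetric mappings were analysed by Takahashi [15] for finite families and by Komiya and Takahashi [9] for infinite ones.

In 2024, Abass [1] considered demimetric mappings $S_1,S_2,\dots$, a directed operator $U$, the relaxations $T_{n,i}=(1-\lambda_n)I+\lambda_nS_i$, and the scheme
$$\begin{cases}\hat x_{n+1}=\beta_{n,0}x_n+\sum_{i=1}^\infty\beta_{n,i}T_{n,i}x_n,\\ z_n=t_nx_n+(1-t_n)\hat x_{n+1},\\ x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Uz_n,\qquad n\ge1.\end{cases}\tag{2}$$
The main result, [1, Theorem 3.2], asserts strong convergence to the common fixed point selected by $g$. Its printed statement needs two corrections.

* The weights must satisfy $\sum_{i\ge0}\beta_{n,i}=1$, as is used in [1, (9) and (12)]. The printed sum starts at $i=1$.
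* Both $I-S_i$ and $I-U$ must be demiclosed at $0$, as is used after [1, (22)]. The statement calls $S_i$ demiclosed at the origin and omits the condition on $U$.

Remark 3.4 shows that the assertion is false without these corrections. We prove it with them and with no further restriction.

The proofs of such theorems known to us first bound the iterates and then appeal to a lemma on real sequences, in one of three ways.

* The proof in [1] has two cases. The monotone case uses Xu's lemma [17], and the other uses Maingé's sequence of last indices of increase [10].
* A lemma of Saejung and Yotkaew [14] packages the two cases together. It gives, for instance, the short proof of [8, Theorem 2.3]. A related lemma is used in [3, Lemma 3.1].
* A device that we recall from work on split fixed point problems (see [16, 19]) avoids the cases. It puts the residual, divided by $\gamma_n$, into the error term of Xu's lemma and then estimates the upper limit of that term.

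A general viscosity theorem for sequences of quasi-nonexpansive mappings was obtained by Aoyama and Kohsaka [2]. We use none of these results.

Our proof removes the boundedness step, the cases and the sequence lemma together. Let $d_n$ be the distance from $x_n$ to the expected limit. Maingé examines the steps with $d_{n+1}>d_n$. We examine instead the steps with
$$d_{n+1}^2>\max\{\varepsilon,(1-\kappa\gamma_n)d_n^2\},$$
where $\kappa$ is *half* the rate of decrease supplied by $g$. At these steps the unused half bounds the iterates, forces the residuals to zero and contradicts the variational inequality. So there are only finitely many such steps, and convergence follows at once.

The idea of looking only at unfavourable steps is Maingé's, and dividing the residual by $\gamma_n$ is the device mentioned above. The resulting inequality (9) has the form familiar from the implicit scheme; see [5, 18]. Trapping a sequence below $\varepsilon$ is a standard way of proving Xu's lemma; see, for example, [12, Lemma 2.6]. Our contribution is the choice of steps, which makes the remaining machinery unnecessary. We also measure all residuals from $z_n$, so that the elementary variance identity handles the countable family without a passage to the limit in an infinite sum.

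## 2. PRELIMINARIES

The main proof uses three textbook facts:

* the Banach contraction principle;
* every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$;
* the projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $q\in K$ equals $P_Ku$ exactly when $\langle u-q,p-q\rangle\le0$ for all $p\in K$.

The following consequences of (1) are well known (cf. [1, Lemmas 2.3 and 2.4]). We include their proof.

**Lemma 2.1.** *If $S:C\to H$ is $k$-demimetric, then $F(S)$ is closed and convex, and for $x\in C$, $p\in F(S)$ and $\lambda\ge0$,*
$$\|(1-\lambda)x+\lambda Sx-p\|^2\le\|x-p\|^2-\lambda(1-k-\lambda)\|x-Sx\|^2.\tag{3}$$

*Proof.* If $p\in C$ satisfies the inequality in (1) for every $x\in C$, then taking $x=p$ gives $Sp=p$. Thus $F(S)$ is the subset of $C$ defined by these inequalities, each of which is continuous and affine in $p$. For (3), expand $\|(x-p)-\lambda(x-Sx)\|^2$ and apply (1). $\square$

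## 3. MAIN RESULT

We work in the following setting.

**(A)** For $i\ge1$, $S_i:C\to H$ is $k_i$-demimetric, $U:H\to H$ is directed, and
$$\Gamma:=F(U)\cap\bigcap_{i\ge1}F(S_i)\ne\emptyset.$$
The mapping $g:C\to H$ is a contraction with constant $\rho\in(0,1)$. The numbers $\beta_{n,i},t_n,\gamma_n$ lie in $(0,1)$, with $\sum_{i\ge0}\beta_{n,i}=1$, and $0<a\le\lambda_n\le1-k_i$ for all $n,i\ge1$. Finally, $\{x_n\}\subset C$ satisfies (2).

The inclusion $\{x_n\}\subset C$ says only that the scheme is defined. It holds for every $x_1\in C$ if $C=H$ or, more generally, if $g$ and $U$ take values in $C$.

By Lemma 2.1, $\Gamma$ is closed and convex, so the contraction $P_\Gamma g:\Gamma\to\Gamma$ has a unique fixed point $q$. Equivalently, $q$ is the unique point of $\Gamma$ such that
$$\langle g(q)-q,p-q\rangle\le0\qquad\forall\,p\in\Gamma.\tag{4}$$
Put
$$v=g(q)-q,\qquad d_n=\|x_n-q\|,\qquad\kappa=\tfrac12(1-\rho^2).$$
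With $T_{n,0}=I$, the first two lines of (2) form a single convex combination:
$$z_n=\sum_{i\ge0}c_{n,i}T_{n,i}x_n,\qquad c_{n,0}=t_n+(1-t_n)\beta_{n,0},\qquad c_{n,i}=(1-t_n)\beta_{n,i}\quad(i\ge1).$$
By (3), $\|T_{n,i}x_n-q\|\le d_n$, so this series and those below converge absolutely. Define the residual
$$R_n=\|Uz_n-z_n\|^2+\sum_{i\ge0}c_{n,i}\|T_{n,i}x_n-z_n\|^2.\tag{5}$$

**Lemma 3.1.** *Under* (A), *for every $n$,*
$$d_{n+1}^2+(1-\gamma_n)R_n\le(1-2\kappa\gamma_n)d_n^2+2\gamma_n\langle v,x_{n+1}-q\rangle.\tag{6}$$

*Proof.* Applying (3) to $U$, with $k=-1$ and $\lambda=1$, gives
$$\begin{aligned}\|Uz_n-q\|^2+R_n&\le\|z_n-q\|^2+\sum_{i\ge0}c_{n,i}\|T_{n,i}x_n-z_n\|^2\\&=\sum_{i\ge0}c_{n,i}\|T_{n,i}x_n-q\|^2\le d_n^2.\end{aligned}\tag{7}$$
The equality holds because $\sum_{i\ge0}c_{n,i}(T_{n,i}x_n-z_n)=0$. Next, by (2),
$$(x_{n+1}-q)-\gamma_nv=\gamma_n\big(g(x_n)-g(q)\big)+(1-\gamma_n)(Uz_n-q).$$
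Take squared norms. Discarding $\gamma_n^2\|v\|^2$ on the left, and using convexity and (7) on the right, we obtain
$$d_{n+1}^2-2\gamma_n\langle v,x_{n+1}-q\rangle\le\gamma_n\rho^2d_n^2+(1-\gamma_n)(d_n^2-R_n),$$
which is (6). $\square$

**Theorem 3.2.** *Assume* (A), *and let $I-U$ and all $I-S_i$ be demiclosed at $0$. Suppose that*

(i) $\gamma_n\to0$ *and* $\sum_n\gamma_n=\infty$;

(ii) $\liminf_{n\to\infty}\beta_{n,0}\beta_{n,i}(1-t_n)>0$ *for each $i\ge1$.*

*Then $\{x_n\}$ converges strongly to the unique solution $q\in\Gamma$ of* (4).

*Proof.* Fix $\varepsilon>0$. It suffices to find $N$ such that
$$d_{n+1}^2\le\max\{\varepsilon,(1-\kappa\gamma_n)d_n^2\}\qquad\forall\,n\ge N.\tag{8}$$
Indeed, induction then gives $d_{n+1}^2\le\max\{\varepsilon,\,d_N^2e^{-\kappa(\gamma_N+\dots+\gamma_n)}\}$, and by (i) the right side equals $\varepsilon$ for large $n$.

Suppose that the inequality in (8) fails for all $n$ in an infinite set $J$. From now on $n$ runs through $J$. Then
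$$(1-2\kappa\gamma_n)d_n^2\le(1-\kappa\gamma_n)^2d_n^2\le(1-\kappa\gamma_n)d_{n+1}^2.$$
Inserting this in (6) and dividing by $\gamma_n$ yields
$$\kappa d_{n+1}^2+\frac{1-\gamma_n}{\gamma_n}R_n\le2\langle v,x_{n+1}-q\rangle.\tag{9}$$

By the Cauchy–Schwarz inequality, (9) gives $d_{n+1}\le2\|v\|/\kappa$. Its right side is therefore bounded, and so $R_n=O(\gamma_n)\to0$. By (ii), $\liminf_nc_{n,i}>0$ for each $i\ge0$. Hence (5) shows that
$$Uz_n-z_n\to0,\qquad x_n-z_n\to0,\qquad T_{n,i}x_n-z_n\to0\quad(i\ge1).\tag{10}$$
In particular, $a\|x_n-S_ix_n\|\le\|x_n-T_{n,i}x_n\|\to0$ for each $i\ge1$.

Since $\kappa\gamma_n\le\frac12$, we have $d_n^2\le2d_{n+1}^2$, so $\{x_n\}_{n\in J}$ and $\{g(x_n)\}_{n\in J}$ are bounded. Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup p\in C$. By (10) and (2), the points $z_n$, $Uz_n$ and $x_{n+1}$ also converge weakly to $p$. Demiclosedness gives $p\in\Gamma$. As $d_{n+1}^2>\varepsilon$, (9) and (4) now imply
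$$0<\kappa\varepsilon\le2\langle v,p-q\rangle\le0,$$
a contradiction. $\square$

The same proof gives the companion result [1, Theorem 3.3], with the same two corrections.

**Theorem 3.3.** *In Theorem 3.2 take $C=H$, and let the $S_i$ be $L$-Lipschitzian and quasi-pseudocontractive instead of demimetric. In* (2) *use*
$$T_{n,i}=(1-\xi_n)I+\xi_nS_i\big((1-\eta_n)I+\eta_nS_i\big),\qquad0<a<\xi_n<\eta_n<b<\frac1{1+\sqrt{1+L^2}}.$$
*If the other hypotheses, including demiclosedness, are kept, then the conclusion still holds.*

*Proof.* The demimetric property and the form of $T_{n,i}$ were used only to obtain three facts: $F(S_i)$ is closed and convex, $\|T_{n,i}x-q\|\le\|x-q\|$, and $\|x-T_{n,i}x\|$ is at least a fixed positive multiple of $\|x-S_ix\|$. We check them by a version of the computation of Chang, Wang and Qin [6].

Write $S=S_i$, $\eta=\eta_n$ and $W=S((1-\eta)I+\eta S)$. For $x\in H$ put $r=x-Sx$ and $s=x-Wx$. Then $\|s-r\|\le\eta L\|r\|$, so
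$$(1-bL)\|r\|\le\|s\|\le(1+bL)\|r\|.$$
Since $bL<1$, this gives $F(W)=F(S)$ and the third fact, with constant $a(1-bL)$.

Let $p\in F(S)$. Quasi-pseudocontractivity at $x$ and at $x-\eta r$ gives $\langle r,x-p\rangle\ge0$ and $\langle s-\eta r,x-p-\eta r\rangle\ge0$. Hence
$$2\langle s,x-p\rangle\ge2\eta\langle s,r\rangle-2\eta^2\|r\|^2\ge\eta\|s\|^2+\eta(1-2\eta-\eta^2L^2)\|r\|^2\ge\eta\|s\|^2.$$
Thus $W$ is $(1-\eta)$-demimetric, and Lemma 2.1 with $\lambda=\xi_n<\eta$ gives the first two facts. $\square$

If, as in [1], the contraction in Theorem 3.3 is given only on a closed convex set $C$ containing the iterates, apply the theorem to $g\circ P_C$.

**Remark 3.4.** The corrections listed in the Introduction are necessary. Let $H=C=\mathbb R$, $g\equiv3$, $x_1=3$, $\gamma_n=1/(n+1)$, $t_n=\frac12$, $\lambda_n=1$, $k_i=-1$, and $\beta_{n,i}=2^{-i-1}$ for $i\ge0$. Define
$$Vx=\begin{cases}1,&x\le2,\\2,&x>2.\end{cases}$$
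Then $F(V)=\{1\}$ and $(Vx-1)(Vx-x)\le0$, so $V$ is directed. However, $I-V$ is not demiclosed at $0$.

(a) Take $U=V$ and all $S_i=I$. Then $z_n=x_n$ and $x_{n+1}=2+\gamma_n\to2$, whereas $\Gamma=\{1\}$.

(b) Take $U=I$ and all $S_i=V$. Then $x_n>2$ for all $n$ by induction, and again $\Gamma=\{1\}$. Since $V\ge1$, the mapping $V$ itself is vacuously demiclosed at $0$ in the sense of [1, Definition 1.3]. So the hypothesis must concern $I-S_i$.

(c) Take $U=S_i=I$, and change the weights to $\beta_{n,0}=\frac12$ and $\beta_{n,i}=2^{-i}$ for $i\ge1$, so that $\sum_{i\ge1}\beta_{n,i}=1$. Then $x_{n+1}\ge\frac54(1-\gamma_n)x_n>0$, and $x_n\to\infty$.

Because (9) gives $R_n=O(\gamma_n)$, the weights and relaxation parameters may also be allowed to decay.

**Corollary 3.5.** *Theorem 3.2 remains true if condition* (ii) *and the bound $\lambda_n\ge a$ are replaced by $\lambda_n>0$ and*
$$\frac{\gamma_n}{\lambda_n^2\,\beta_{n,0}\beta_{n,i}(1-t_n)}\to0\qquad\text{for each }i\ge1.$$

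*Proof.* Both $c_{n,0}$ and $c_{n,i}$ are at least $\beta_{n,0}\beta_{n,i}(1-t_n)$. Along $J$, the bound $R_n=O(\gamma_n)$ therefore gives $\|T_{n,i}x_n-z_n\|=o(\lambda_n)$ for each $i\ge0$. Since $\lambda_n\le1-k_1$, (10) follows, and so does $\|x_n-S_ix_n\|=\|x_n-T_{n,i}x_n\|/\lambda_n\to0$. The rest of the proof is unchanged. $\square$

## 4. APPLICATIONS

We record the two applications considered in [1], for countable families. Take $C=H$ and $\lambda_n=1$, and let $U$, $g$ and the remaining parameters be as in Theorem 3.2. In particular, $I-U$ is demiclosed at $0$. A firmly nonexpansive mapping $S:H\to H$ with a fixed point is directed, and $I-S$ is demiclosed at $0$ [4, Chapter 4]. Such mappings may therefore serve as the $S_i$.

**1. Monotone inclusions.** Let $M_i:H\to2^H$ be maximal monotone and $r_i>0$. The resolvent $S_i=(I+r_iM_i)^{-1}$ is firmly nonexpansive on $H$, and $F(S_i)=M_i^{-1}(0)$ [4, Chapter 23]. If $\Gamma=F(U)\cap\bigcap_iM_i^{-1}(0)$ is nonempty, then (2) converges strongly to the solution of (4).

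**2. Equilibrium problems.** Let $K\subset H$ be nonempty, closed and convex. Let $\Phi_i:K\times K\to\mathbb R$ be convex and lower semicontinuous in the second variable, and suppose that for all $x,y,z\in K$,
$$\Phi_i(x,x)=0,\qquad\Phi_i(x,y)+\Phi_i(y,x)\le0,\qquad\limsup_{t\downarrow0}\Phi_i(tz+(1-t)x,y)\le\Phi_i(x,y).$$
By [7], for $r_i>0$ and $x\in H$ there is a unique $z=S_ix\in K$ such that $r_i\Phi_i(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in K$. Moreover, $S_i$ is firmly nonexpansive, and its fixed point set is
$$EP(\Phi_i)=\{z\in K:\Phi_i(z,y)\ge0\ \ \forall\,y\in K\}.$$
If $\Gamma=F(U)\cap\bigcap_iEP(\Phi_i)$ is nonempty, then (2) again converges strongly to the solution of (4).
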